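# Fused partial Gromov-Wasserstein controls rigid registration of Euclidean samples at sharp rates

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Fused Partial Gromov-Wasserstein (FPGW) is known to be a semi-metric, so a zero cost identifies two samples. That theorem gives no estimate when the cost is small but positive. For compactly supported samples with Euclidean coordinates and every exponent $q\ge1$, we prove that FPGW controls the cost of partial transport after the best rigid motion, with reflections allowed. When the source mass and structural weight are normalized to one, the $q$-th roots $F$ and $R$ of these two costs satisfy

$$F/2\le R\le F+36k^2\min\{DF/w,\sqrt{DF}\}.$$

Here $k$, $D$ and $w$ are the affine dimension, diameter and $L^q$ width of the source. The bound is uniform in the Euclidean target, its mass, the features and the penalty. We determine the optimal stability exponent at every source with at least two points. It is $1$ if the source spans the ambient space or is affinely independent, and $1/2$ otherwise. Under an explicit spread condition, the upper bound is attained at every scale up to $D$, within factors depending on the dimension, the spread and the normalized penalty.

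## MAIN

The SpaOT framework of Wang et al.¹ compares spatial omics samples through FPGW². Its main theorem states that FPGW is a semi-metric up to measure-preserving isometry, and a metric for $q=1$. This extends results for Gromov-Wasserstein (GW)³ and its fused⁴ and partial⁵ versions. By default SpaOT uses Euclidean distances between cells, and it reconstructs tissue volumes by fitting rigid motions to FPGW plans. To justify that step, one needs to know that a small FPGW cost forces a good rigid fit. The identity of indiscernibles covers only cost zero.

Earlier work on this question is either geometric or algebraic. Alestalo, Trotsenko and Väisälä⁶ considered maps that distort *every* distance by a small amount. They found the two regimes that also appear here: a square-root bound in general, and a linear bound governed by diameter over thickness. Mémoli⁷ gave Hölder comparisons between balanced Gromov-type distances and their rigid counterparts, and balanced transport modulo Euclidean isometries has been studied further⁸. On the algebraic side, Procrustes perturbation inequalities⁹˒¹⁰ bound alignment error by the difference of Gram matrices. They already give upper bounds of the above form for $q=2$, complete couplings and targets of controlled diameter and dimension. FPGW, however, controls only an $L^q$ average of the distortion, and it may discard the very cells that give a sample its width.

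We replace the identity of indiscernibles by a two-sided estimate for Euclidean samples, valid for every $q\ge1$ and for unequal masses. We also prove lower bounds at individual sources that survive re-optimization of the transport plan. To our knowledge, neither the estimate in this generality nor these lower bounds were previously known.

## RESULTS

### Overview of the comparison

We compare FPGW with rigid partial transport (RPT). RPT has the same feature term and mass penalty, but charges each matched cell for its displacement after one global rigid motion. The $q$-th roots of both costs are metrics (**Proposition 2**). All statements are in Methods, and proofs are in the **Supplementary Notes**.

### A small FPGW cost certifies a rigid alignment

The two metrics are bi-Lipschitz equivalent on samples of fixed dimension and bounded aspect ratio $D/w$ (**Theorem 1**). For $q=2$, the upper constant is $1+9D/w$ in every dimension. A square-root bound holds with no condition on the width. Both bounds remain true after subtracting the unavoidable penalty for surplus target mass, so they also certify that a small section fits inside a larger one.

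### Only two stability exponents occur

At every source, the worst rigid error is of order $F$ or of order $\sqrt F$ as $F\to0$ (**Theorem 2**). The second case occurs exactly when the source lies in a hyperplane and is not the vertex set of a simplex. The exponent depends on neither $q$, the features, nor the penalty.

### Thin samples cross from one regime to the other

Bending a sufficiently spread source toward a large sphere attains the upper bound at every scale, up to the factors in **Theorem 3**. The linear regime gives way to the square-root regime at $F\approx w^2/D$.

## DISCUSSION

For Euclidean samples, the semi-metric theorem¹ identifies the zero set of FPGW, while Theorems 1–3 describe how the cost grows away from it. Proposition 1 holds for any plan, so it also bounds the Procrustes residual of a normalized Frank-Wolfe iterate that is not globally optimal.

There are limitations. Both samples must be Euclidean, which excludes general graph distances. Reflections must be allowed because pairwise distances cannot detect them. Some dependence on $k$ is necessary in the square-root bound (**Supplementary Note C**), but we do not claim that $k^2$ is optimal. Finally, the lower constant in Theorem 3 deteriorates when the spread is small or $\lambda\ll D^q$, although Theorem 2 still gives the exact exponent there.

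## METHODS

### Modeling a Euclidean sample

A sample $\mathbb X=(X,\mu,\phi_X)$ consists of a nonzero finite measure $\mu$ with compact support $X\subset\mathbb R^n$ and a continuous feature map $\phi_X:X\to\mathbb R^p$. The target $\mathbb Y=(Y,\nu,\phi_Y)$ lies in the same $\mathbb R^n$, after padding coordinates with zeros if needed. A rigid motion is any isometry of $\mathbb R^n$.

Fix $1\le q<\infty$ and $\omega_1,\omega_2,\lambda>0$, and let $C(x,y)=|\phi_X(x)-\phi_Y(y)|^q$. We write $|\gamma|$ for total mass and $\Gamma_\le(\mu,\nu)$ for the nonnegative measures with marginals $\gamma_1\le\mu$ and $\gamma_2\le\nu$.

### From FPGW to rigid partial transport

**Fused partial GW.** We use the sub-coupling form¹ with unpowered Euclidean distances:

$$FPGW=\inf_{\gamma\in\Gamma_\le(\mu,\nu)}\omega_1\!\int C\,d\gamma+\omega_2\!\iint\big||x-x'|-|y-y'|\big|^q d\gamma\,d\gamma+\lambda(|\mu|^2+|\nu|^2-2|\gamma|^2).\tag{1}$$

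The infimum is attained, since the objective is weakly continuous on a compact set.

**Rigid partial transport.** With $g$ ranging over rigid motions,

$$RPT=\inf_{g,\ \gamma\in\Gamma_\le(\mu,\nu)}\omega_1\!\int C\,d\gamma+\omega_2|\gamma|\!\int|gx-y|^q d\gamma+\lambda(|\mu|^2+|\nu|^2-2|\gamma|^2).\tag{2}$$

The factor $|\gamma|$ gives the structural terms of (1) and (2) the same homogeneity.

**Width.** The $L^q$ width of a probability measure $\mu$ on $\mathbb R^n$ is

$$w(\mu)=\inf_H\|\operatorname{dist}(\cdot,H)\|_{L^q(\mu)},$$

where $H$ ranges over affine hyperplanes. It suffices to consider hyperplanes meeting the convex hull of the support, since any other can be moved closer to every point. By compactness, the width is positive exactly when the support affinely spans $\mathbb R^n$. A quotient with zero denominator is read as $+\infty$.

### Quantitative metric properties

For a compactly supported probability measure $\pi$ on $\mathbb R^n\times\mathbb R^n$, define its distortion and Procrustes residual by

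$$\Delta(\pi)=\big\||x-x'|-|y-y'|\big\|_{L^q(\pi\otimes\pi)},\qquad P(\pi)=\min_g\|gx-y\|_{L^q(\pi)}.$$

**Proposition 1 (Rigidity of a single plan).** Suppose $\pi_1$ is supported in a set of diameter at most $D$ inside a $k$-dimensional affine subspace, $1\le k\le n$. Then

$$\frac\Delta2\le P\le\Delta+k^2\min\Big\{\frac{18D\Delta}{w(\pi_1)},\ 23\sqrt{D\Delta}\Big\}.$$

For $q=2$, also $P\le\Delta+9D\Delta/(\sqrt2\,w(\pi_1))$.

The next statement is a routine counterpart of the metric theorem for partial GW⁵. We include it so that Theorem 1 can be read as a comparison of metrics.

**Proposition 2 (Metric roots).** $FPGW^{1/q}$ and $RPT^{1/q}$ are metrics on samples modulo rigid motions that preserve measures and features.

From now on, assume $|\mu|=\omega_2=1$. This loses nothing: dividing both measures by $|\mu|$ and both objectives by $\omega_2|\mu|^2$ replaces $(\omega_1,\lambda)$ by $(\omega_1/(\omega_2|\mu|),\lambda/\omega_2)$. Every plan pays at least $B=\lambda(|\nu|^2-1)_+$ for surplus target mass, so we set

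$$F=(FPGW-B)^{1/q},\qquad R=(RPT-B)^{1/q}.\tag{3}$$

Let $X$ have at least two points. Write $k$ for its affine dimension, $D$ for its diameter and $w=w(\mu)\le D$.

**Theorem 1 (Quantitative identity of indiscernibles).** For every target $\mathbb Y$, of any mass,

$$\frac F2\le R\le F+36k^2\min\Big\{\frac Dw F,\ \sqrt{DF}\Big\}.\tag{4}$$

For $q=2$, also $R\le(1+9D/w)F$. These inequalities hold as well without subtracting $B$ in (3). Moreover, $F=0$ if and only if some rigid motion satisfies $g_\#\mu\le\nu$ and $\phi_Y\circ g=\phi_X$.

### Sharpness

The stability modulus at the source is

$$\Omega(\delta)=\sup\{R(\mathbb X,\mathbb Y):\ \mathbb Y\text{ a sample in }\mathbb R^n,\ F(\mathbb X,\mathbb Y)\le\delta\}.$$

**Theorem 2 (Stability exponent of every source).** Let $\alpha=1$ if $X$ affinely spans $\mathbb R^n$ or is affinely independent, and let $\alpha=1/2$ otherwise. There are constants $0<c\le K<\infty$, depending on $\mu,q,\lambda$, such that

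$$c\,\delta^\alpha\le\Omega(\delta)\le K\delta^\alpha\qquad(0<\delta\le D).$$

To track the dependence on $w$, let $n\ge2$ and $0<\tau\le1$. Call the source **$\tau$-spread** if there are a hyperplane $H$ with $\|\operatorname{dist}(\cdot,H)\|_{L^q(\mu)}\le2w$ and a choice of origin in $H\cap\operatorname{conv}X$ such that

$$\big\|a|\bar x|^2/D+\langle v,\bar x\rangle+b\big\|_{L^q(\mu)}\ge\tau D(|a|+|v|)\qquad(a,b\in\mathbb R,\ v\in H).\tag{5}$$

Here $\bar x$ is the orthogonal projection of $x$ onto $H$. Condition (5) holds for some $\tau>0$ exactly when the projected support lies in no sphere or hyperplane of $H$. In the plane, this means that it has at least three points.

**Theorem 3 (Sharpness at every scale).** Put $\Lambda=\min\{1,\lambda^{1/q}/D\}$. There is an absolute constant $c_0>0$ such that, for every $\tau$-spread source and every $0<\delta\le D$,

$$c_0\Lambda\tau^4\ \le\ \frac{\Omega(\delta)}{\min\{D\delta/w,\sqrt{D\delta}\}}\ \le\ 37k^2.$$

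## SUPPLEMENTARY NOTES

### A. Rigidity of a single plan

We use two classical theorems¹¹.

- **John.** A $d$-dimensional real normed space carries a Euclidean norm with $\|f\|\le|f|\le\sqrt d\,\|f\|$.
- **Kadec–Snobar.** A $d$-dimensional subspace of a Banach space is the range of a projection of norm at most $\sqrt d$.

The first lemma is a version of the known Procrustes inequalities⁹˒¹⁰. We write $\|\cdot\|_{HS}$ for the Hilbert–Schmidt norm.

**Lemma A1.** Let $A_0,A_1$ be linear maps from $\mathbb R^k$ to a Euclidean space, with $|A_0v|\ge\sigma|v|$ for all $v$, where $\sigma\ge0$. Put $M=A_1A_1^*-A_0A_0^*$. For some $Q\in O(k)$, the map $U=A_1-A_0Q$ satisfies

$$\sigma\|U\|_{HS}\le\sqrt2\,\|M\|_{HS},\qquad\|U\|_{HS}^2\le\sqrt{2k}\,\|M\|_{HS}.$$

*Proof.* By polar decomposition, we may replace $A_0$ by $A_0Q$ so that $A_0^*A_1$ is symmetric and positive semidefinite. This leaves $M$ unchanged. Put $V=A_1+A_0$. Then $2M=UV^*+VU^*$, and $U^*V=A_1^*A_1-A_0^*A_0$ is symmetric. Hence

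$$2\|M\|_{HS}^2=\operatorname{tr}(U^*UV^*V)+\operatorname{tr}\big((U^*V)^2\big)\ge\operatorname{tr}(U^*UV^*V).$$

The first bound follows from $V^*V\succeq A_0^*A_0\succeq\sigma^2I$. The second follows from $V^*V\succeq U^*U$ and $\operatorname{tr}((U^*U)^2)\ge\|U\|_{HS}^4/k$. ∎

We transfer this to $L^q$. Let $q'$ be the conjugate exponent.

**Lemma A2.** Let $x,z$ be bounded $\mathbb R^k$-valued random variables such that

$$\Big|\,|\mathbb E\psi z|^2-|\mathbb E\psi x|^2\Big|\le\varepsilon\|\psi\|_{q'}^2\qquad\text{for all }\psi\in L^{q'}.\tag{6}$$

Put $\sigma=\min_{|v|=1}\|\langle x,v\rangle\|_q$. For some $Q\in O(k)$,

$$\|z-Qx\|_q\le\min\{4k^2\varepsilon/\sigma,\ 2k^{3/2}\sqrt\varepsilon\}.$$

In addition, $\big\|\,\big||z|^2-|x|^2\big|^{1/2}\big\|_q\le(2k)^{3/2}\sqrt\varepsilon$.

*Proof.* Let $E\subset L^q$ be the span of the coordinates of $x$ and $z$. By John's theorem, give it a Euclidean norm with $\|f\|_q\le|f|_E\le\sqrt{2k}\|f\|_q$. Define $A_0v=\langle x,v\rangle$ and $A_1v=\langle z,v\rangle$, so that $|A_0v|_E\ge\sigma|v|$.

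For $|e|_E=1$, the Hahn–Banach theorem represents $\langle\cdot,e\rangle_E$ by some $\psi$ with $\|\psi\|_{q'}\le\sqrt{2k}$. Then $A_0^*e=\mathbb E\psi x$ and $A_1^*e=\mathbb E\psi z$. By (6), every eigenvalue of $M$ has absolute value at most $2k\varepsilon$. Thus $\|M\|_{HS}\le(2k)^{3/2}\varepsilon$.

For $Q$ and $U$ from Lemma A1,

$$\|z-Q^\top x\|_q\le\sum_{i=1}^k\|Ue_i\|_q\le\sqrt k\,\|U\|_{HS},$$

which proves the first assertion, with $Q^\top$ in place of $Q$.

Now take an orthonormal eigenbasis $(f_j)$ of $M$, with eigenvalues $m_j$. In $E\otimes E$ we have $\sum_i(z_i\otimes z_i-x_i\otimes x_i)=\sum_jm_jf_j\otimes f_j$. Pointwise multiplication gives $|z|^2-|x|^2=\sum_jm_jf_j^2$ almost surely. Therefore $\big||z|^2-|x|^2\big|^{1/2}\le\sqrt{2k\varepsilon}\sum_j|f_j|$. There are at most $2k$ terms, each with $\|f_j\|_q\le1$. ∎

**Proof of Proposition 1.** The bound $\Delta\le2P$ follows from $\big||x-x'|-|y-y'|\big|\le|gx-y|+|gx'-y'|$.

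*Step 1: reduction to a bounded target.* By Fubini's theorem, some $(x_0,y_0)\in\operatorname{supp}\pi$ satisfies $\big\||x-x_0|-|y-y_0|\big\|_q\le\Delta$. Translate the two samples so that $x_0=y_0=0$. Set $z=|x|\,y/|y|$, with $z=x$ when $y=0$. Then

$$|z|=|x|\le D,\qquad\|z-y\|_q\le\Delta,$$

and the pair $(x,z)$ has distortion at most $3\Delta$. Because $|z|=|x|$,

$$G:=\langle z,z'\rangle-\langle x,x'\rangle=\tfrac12\big(|x-x'|^2-|z-z'|^2\big).$$

Since $|x-x'|+|z-z'|\le3D$, we get $\|G\|_{L^q(\pi\otimes\pi)}\le\varepsilon:=\frac92D\Delta$. Hölder's inequality, applied with $\psi\otimes\psi$, gives (6) for the $\mathbb R^n$-valued pair $(x,z)$.

*Step 2: the case $k=n$.* Here $\sigma\ge w(\pi_1)$ and $P\le\Delta+\|z-Qx\|_q$, so Lemma A2 gives both general bounds.

For $q=2$, apply Lemma A1 with the $L^2$ inner product on $E$. Then $\|M\|_{HS}=\|G\|_2$ and $\|U\|_{HS}=\|z-Q^\top x\|_2$. This gives $P\le\Delta+\sqrt2\,\varepsilon/w(\pi_1)$, as claimed.

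*Step 3: the case $k<n$.* Now $w(\pi_1)=0$, so only the square-root bound is needed. The space $\{\langle x,v\rangle:v\in\mathbb R^n\}\subset L^q(\pi)$ has dimension at most $k$. Let $\Pi$ be a projection onto it of norm at most $\sqrt k$.

Choose a subspace $Z\subset\mathbb R^n$ of codimension $k$ such that $\Pi\langle z,v\rangle=0$ for all $v\in Z$. Write $z=z^{(1)}+z^{(2)}$, with $z^{(1)}\in Z^\perp$ and $z^{(2)}\in Z$.

For $\psi\in L^{q'}$, put $\tilde\psi=(I-\Pi)^*\psi$. Then $\mathbb E\tilde\psi x=0$ and $\mathbb E\tilde\psi z^{(2)}=\mathbb E\psi z^{(2)}$. By (6),

$$|\mathbb E\psi z^{(2)}|^2\le|\mathbb E\tilde\psi z|^2\le(1+\sqrt k)^2\varepsilon\|\psi\|_{q'}^2\le4k\varepsilon\|\psi\|_{q'}^2.$$

Thus $(x,z^{(1)})$ satisfies (6) with $5k\varepsilon$ in place of $\varepsilon$. Each of these two variables takes values in a $k$-dimensional subspace, and $|z^{(2)}|^2=|x|^2-|z^{(1)}|^2$.

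Apply both parts of Lemma A2, and extend the isometry between the two subspaces to $Q\in O(n)$. We obtain

$$\|z-Qx\|_q\le(2+2\sqrt2)k^{3/2}\sqrt{5k\varepsilon}\le23k^2\sqrt{D\Delta}.$$

Adding $\|z-y\|_q\le\Delta$ finishes the proof. ∎

### B. Partial plans and metric properties

**Proof of Proposition 2.** Symmetry is clear. If $FPGW=0$, a minimizer is a complete coupling with zero distortion and zero feature cost. By Proposition 1 it is induced by a rigid motion. Such a motion gives $RPT=0$. Since $FPGW\le2^qRPT$, both costs have the stated zero set.

For the triangle inequality, take plans from $\mathbb X$ to $\mathbb Y$ and from $\mathbb Y$ to a third sample, with masses $s_1,s_2$. Multiply each by a function of $y$ with values in $[0,1]$, so that both $Y$-marginals become the minimum of the original two. Glue the resulting plans along this marginal. Its mass $s$ is at least $(s_1+s_2-|\nu|)_+$, and hence

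$$s_1^2+s_2^2\le|\nu|^2+s^2.$$

This is immediate if $s_1+s_2\le|\nu|$, and otherwise follows from $(|\nu|-s_1)(|\nu|-s_2)\ge0$. So the penalty of the glued plan is at most the sum of the original penalties, and the same holds for their $q$-th roots.

Reducing a plan can only decrease its feature and structural terms. Their $q$-th roots are subadditive under gluing by Minkowski's inequality, where for RPT we compose the two motions. The triangle inequality in $\ell_q^3$ combines the three terms. ∎

**Proof of Theorem 1.** Put $m=\min\{1,|\nu|\}$. For a plan $\gamma$ of mass $s\le m$, let

$$a(\gamma)=\omega_1\int C\,d\gamma+\lambda(1+m^2-2s^2)\ge\lambda(1-s).$$

With $\pi=\gamma/s$, define $F_\gamma^q=a(\gamma)+s^2\Delta(\pi)^q$ and $R_\gamma^q=a(\gamma)+s^2P(\pi)^q$. For $s=0$, omit the last terms, so that $R_\gamma=F_\gamma$. Then $F=\inf F_\gamma$ and $R=\inf R_\gamma$, and $\Delta\le2P$ gives $F\le2R$.

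The empty plan gives $R^q\le2\lambda$. Hence, for every plan with $s<1$,

$$R^q\le\frac{2F_\gamma^q}{1-s}.\tag{7}$$

For $s>0$, Minkowski's inequality and the definition of $F_\gamma$ give

$$R\le F_\gamma+s^{2/q}(P-\Delta)_+,\qquad s^{2/q}\Delta\le F_\gamma.\tag{8}$$

Since $s\le1$, Proposition 1 and (8) yield $R\le F_\gamma+23k^2\sqrt{DF_\gamma}$.

For the linear bound, suppose $w>0$. If $1-s>\frac12(w/D)^q$, then (7) gives $R\le4^{1/q}(D/w)F_\gamma$. Otherwise, every hyperplane $H$ meeting $\operatorname{conv}X$ satisfies

$$\int\operatorname{dist}(x,H)^q\,d\pi_1\ge\int\operatorname{dist}(x,H)^q\,d\gamma_1\ge w^q-(1-s)D^q\ge w^q/2.$$

So $w(\pi_1)\ge2^{-1/q}w$. Proposition 1 and (8) now give $R\le(1+36k^2D/w)F_\gamma$, and $R\le(1+9D/w)F_\gamma$ when $q=2$. Taking the infimum over $\gamma$ proves the inequalities.

To restore $B$, use $FPGW\le2^qRPT$ and

$$(B+R^q)^{1/q}\le(B+F^q)^{1/q}+(R-F)_+,$$

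noting that our bounds on $(R-F)_+$ increase with $F$.

Finally, if $F=0$, a minimizer has $s=1$, zero feature cost and zero distortion. Proposition 1 gives $y=gx$ almost everywhere, which is the stated containment. Conversely, such a motion defines a plan with $F_\gamma=0$. ∎

### C. The stability exponent

For a target of unit mass, let $W=\inf_\pi P(\pi)$, the infimum being over all complete couplings of $\mu$ and $\nu$.

**Lemma C1.** If $|\nu|=1$ and $\operatorname{diam}Y\le2D$, then $R\ge\Lambda W/6$.

*Proof.* Translating the supports until they meet shows that $W\le3D$. Fix $g$ and a plan $\gamma$ of mass $s$ in (2).

If $s\le1/2$, the penalty is at least $\lambda\ge(\Lambda W/3)^q$. If $s>1/2$ and $\operatorname{dist}(gX,Y)\ge3D$, the structural term is at least $W^q/4$.

In the remaining case, $s>1/2$ and $|gx-y|\le6D$ on $X\times Y$. Completing $\gamma$ to a coupling gives

$$W^q\le\int|gx-y|^q\,d\gamma+(1-s)(6D)^q.$$

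After multiplication by $(\Lambda/6)^q$, the right side is at most $s\int|gx-y|^q d\gamma+\lambda(1-s)$. This is at most the objective in (2). ∎

Our test targets are images of $\mathbb X$ under injective $2$-Lipschitz maps $T$, with mass and features carried along. Write $\Delta_T$ for the distortion of $(\mathrm{id},T)_\#\mu$ and $W_T$ for the corresponding value of $W$. Since $F\le\Delta_T$, Lemma C1 gives

$$\Delta_T\le\delta\quad\Longrightarrow\quad\Omega(\delta)\ge\Lambda W_T/6.\tag{9}$$

The simplest test is the dilation $Tx=(1+\delta/D)x$, for $0<\delta\le D$. Put $S=\||x-x'|\|_{L^q(\mu\otimes\mu)}$. Then $0<S\le D$, and $S\ge w$, as one sees by taking a hyperplane through each $x'$. By the reverse triangle inequality, every coupling of $\mu$ and $T_\#\mu$ has distortion at least $\delta S/D$. Hence

$$\Delta_T\le\delta,\qquad W_T\ge\frac{\delta S}{2D}.\tag{10}$$

**Proof of Theorem 2.** Equations (9) and (10) give a linear lower bound at every source. Theorem 1 gives a square-root upper bound at every source, and a linear one when $k=n$. Two bounds remain, both for $k<n$.

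*Linear upper bound for a simplex.* Let $X=\{x_0,\dots,x_k\}$ be affinely independent, with smallest mass $p_*$. For a plan with $1-s\ge p_*/2$, equation (7) gives $R^q\le4F_\gamma^q/p_*$.

For any other plan, each $x_i$ has mass at least $p_*/2$ under $\pi=\gamma/s$. Let $\nu_i$ be the conditional law of $y$ given $x_i$, and draw independent points $y_i\sim\nu_i$. The quantity

$$J=\sum_i\int|y-y_i|^q\,d\nu_i(y)+\sum_{i\ne j}\big||x_i-x_j|-|y_i-y_j|\big|^q$$

has expectation at most $4\Delta(\pi)^q/p_*^2$. Fix points for which $J$ obeys this bound.

The $k+1$ points $y_i$ can be moved rigidly into $\operatorname{aff}X$. Within that space, the uniform measure on $X$ has positive width. Apply Proposition 1 there to the uniform measure on the pairs $(x_i,y_i)$, and extend the resulting motion to $\mathbb R^n$. This gives $g$ with $\max_i|gx_i-y_i|\le K_1J^{1/q}$, where $K_1$ depends only on $X$ and $q$.

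Thus $P(\pi)\le(K_1+1)J^{1/q}\le K_2\Delta(\pi)$, with $K_2\ge1$ depending only on $\mu$ and $q$. It follows that $R\le K_2F_\gamma$. Taking the infimum over plans gives the linear bound.

*Square-root lower bound otherwise.* Suppose $X$ is not affinely independent. Choose affinely independent points $x_0=0,x_1,\dots,x_k$ in $X$ and a unit vector $e$ orthogonal to $X$. Put

$$\chi(x)=\min_i|x-x_i|,\qquad T_\varepsilon x=x+\varepsilon\chi(x)e\qquad(0<\varepsilon\le1).$$

Because $\chi$ is $1$-Lipschitz, $T_\varepsilon$ multiplies distances by factors in $[1,\sqrt{1+\varepsilon^2}]$. Hence $\Delta_{T_\varepsilon}\le\varepsilon^2D/2$.

The set $X$ contains a point with $\chi>0$, so $T_1X$ has affine dimension $k+1$. By compactness,

$$\beta:=\inf_L\|\operatorname{dist}(T_1x,L)\|_{L^q(\mu)}>0,$$

where $L$ ranges over affine $k$-planes. Stretching the $e$-coordinate by $1/\varepsilon$ sends $T_\varepsilon x$ to $T_1x$, maps $k$-planes to $k$-planes, and is $1/\varepsilon$-Lipschitz. Therefore $\|\operatorname{dist}(T_\varepsilon x,L)\|_q\ge\varepsilon\beta$ for every $L$.

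Every rigid image of $X$ lies in a $k$-plane, so $W_{T_\varepsilon}\ge\varepsilon\beta$. Take $\varepsilon=\sqrt{\delta/D}$ in (9). ∎

**Dependence on the dimension.** In $\mathbb R^{2k}$, let $\mu$ be uniform on $\{\pm e_i:i\le k\}$ and $\nu$ uniform on $\{\pm e_i:i\le2k\}$, with all features equal and $\lambda\ge2^q$. Split each $\pm e_i$ equally between $\pm e_i$ and $\pm e_{k+i}$. Only pairs with the same index $i$ are distorted, so $F\le\sqrt2\,k^{-1/q}$.

By symmetry and convexity, the mean distance under $\nu$ to a $k$-plane does not increase when the plane is translated through the origin. It is then at least the mean squared distance, which equals $1/2$. Lemma C1 gives $R\ge1/12$. The constant in the square-root bound must therefore grow at least like $k^{1/(2q)}$.

### D. Sharpness at every scale

**Proof of Theorem 3.** The upper bound follows from (4), since $\delta\le\min\{D\delta/w,\sqrt{D\delta}\}$.

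For the lower bound we use (9). Both $\Delta_T$ and $W_T$ scale with length, so we may construct $T$ with $D=1$. It suffices to achieve

$$\Delta_T\le\delta,\qquad W_T\ge c\,\tau^4\min\{\delta/w,\sqrt\delta\}\tag{11}$$

with an absolute constant $c>0$.

Put $\eta_0=144w/\tau^2$. If $\eta_0>1/20$, then $w>\tau^2/2880$. The dilation (10) gives $W_T\ge\delta w/2$, which implies (11). Assume from now on that $\eta_0\le1/20$, and set

$$\eta=\max\Big\{\eta_0,\frac{\sqrt\delta}{20}\Big\}\le\frac1{20},\qquad\theta=\frac{\delta}{400\eta^2}\le1,\qquad\varepsilon=\frac{\tau\eta}6,\qquad\rho=\frac1\varepsilon.$$

In the coordinates of (5), write $x=\bar x+te_n$. The support lies in the unit ball, and

$$\|t\|_q\le2w\le\tau\varepsilon/12.\tag{12}$$

*Step 1: the best sphere of radius $\rho$.* Define

$$I(\nu)=\min_{o\in\mathbb R^n}\big\||y-o|-\rho\big\|_{L^q(\nu)}.$$

This quantity is invariant under rigid motions, and Minkowski's inequality gives $|I(\mu)-I(\nu)|\le W$. Let $o$ be a minimizer for $\mu$, and put

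$$u(x)=|x-o|-\rho,\qquad\bar u(x)=|\bar x-o|-\rho.$$

Then $|u-\bar u|\le|t|$. Testing the center $\rho e_n$ gives $I(\mu)\le\|t\|_q+\varepsilon/2$, so $\|\bar u\|_q\le\varepsilon$ by (12).

In particular, $|\bar u|\le\varepsilon$ at some point of $X$. Since $\rho\ge120$, every $z$ in the unit ball satisfies $\rho/2\le|z-o|\le2\rho$.

Apply (5) to the polynomial $|\bar x-o|^2-\rho^2=\bar u\,(|\bar x-o|+\rho)$. This gives

$$\tau(1+2|\bar o|)\le3\rho\|\bar u\|_q\le3.$$

Together with (12), it follows that

$$1+|\bar o|\le3/\tau,\qquad I(\mu)-\|t\|_q\ge\|\bar u\|_q-2\|t\|_q\ge\tau\varepsilon/6.\tag{13}$$

*Step 2: a deformation of small distortion.* On the unit ball, the radial field $N(z)=(z-o)/|z-o|$ has Lipschitz constant at most $2\varepsilon\le\eta/3$. By (13), its component along $H$ has length at most $2\varepsilon(1+|\bar o|)\le\eta$. Hence $\bar u$ is $\eta$-Lipschitz, and $|\bar u|\le\varepsilon+\eta\le2\eta$ on $X$.

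The field $V=\bar uN$ is therefore $2\eta$-Lipschitz on $X$. The map

$$Tx=x-\theta V(x)$$

is injective and $2$-Lipschitz. Let primes denote values at $x'$. The identity $V-V'=(\bar u-\bar u')N+\bar u'(N-N')$ gives

$$|\langle V-V',x-x'\rangle|\le\eta|x-x'|\big(|t-t'|+2\eta\big).$$

For vectors $a\ne0$ and $b$, we have $\big||a+b|-|a|\big|\le(2|\langle a,b\rangle|+|b|^2)/|a|$. Consequently,

$$\big||Tx-Tx'|-|x-x'|\big|\le2\theta\eta\big(|t-t'|+2\eta\big)+4\theta^2\eta^2.$$

Since $\|t-t'\|_q\le2\|t\|_q\le\eta$, we obtain $\Delta_T\le10\theta\eta^2\le\delta$.

*Step 3: a lower bound over all motions and plans.* The displacement is radial and shorter than $|x-o|$, so

$$|Tx-o|-\rho=u-\theta\bar u=(1-\theta)u+\theta(u-\bar u).$$

It follows that $I(T_\#\mu)\le(1-\theta)I(\mu)+\theta\|t\|_q$. By (13),

$$W_T\ge I(\mu)-I(T_\#\mu)\ge\frac{\theta\tau\varepsilon}6=\frac{\tau^2\delta}{14400\,\eta}=\frac{\tau^2}{14400}\min\Big\{\frac{\tau^2\delta}{144w},\ 20\sqrt\delta\Big\}.$$

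This proves (11) and the theorem. ∎
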